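\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lang}{\mathcal{L}}
\newcommand{\seint}{\mathcal{I}^{\mathsf{SE}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\modse}{\mathsf{mod}_{\mathsf{SE}}}
\newcommand{\bx}{\mathsf{box}}
\newcommand{\sh}{\mathsf{sh}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\prog}{\mathsf{prog}}
\newcommand{\seeapp}{\begin{proof}See Appendix \ref{app}. \qed\end{proof}}
\newcommand{\proofof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }

\begin{document}

\title{Representability by $k$ Rules Is Determined by $2^{\Theta(k)}$ SE-Interpretations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Slota and Leite characterised the sets of SE-interpretations over a finite
alphabet that are the SE-models of one rule. We characterise, for every $k$,
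the sets that are the SE-models of at most $k$ rules, and show that this
property is local. If a set agrees with some $k$-rule program on every sample
of at most $2^{100k}$ SE-interpretations, then it agrees with one such program
everywhere, however large the alphabet is. Samples of size
$2^{\lfloor k/4\rfloor}$ can be necessary. Both bounds also hold for
disjunctive and for normal programs, with constraints allowed. For a single
unrestricted rule, the optimal sample size is exactly four. We also determine,
up to a factor $2^{O(k)}$, how many strongest rules a $k$-rule program over
$n \geq 2(k-1)$ atoms can entail. Finally, we show that for fixed $k$ it is
coNP-complete to decide whether a program has a strongly equivalent rewriting
with at most $k$ rules.
\end{abstract}

\section{Motivation}

This paper asks how the number of rules needed to express a set of
SE-interpretations can be read off from the set itself. Our main result says
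that whenever $k$ rules are not enough, there is a small collection of models
and countermodels that already rules out every program with $k$ rules. The
size of this collection depends only on $k$, and in the worst case it is
exponential in $k$.

SE-models capture strong equivalence of logic programs \cite{LPV01,Tur03}, so
they are a natural basis for operations that should not depend on how a
program is written. Such an operation returns a set of SE-interpretations,
which then has to be turned back into rules. The two extreme cases of this
task are well understood. If any number of rules may be used, the set only
needs to contain $\langle J,J\rangle$ together with each $\langle I,J\rangle$
\cite{CF07}. If just one rule may be used, the answer is the main theorem of
Slota and Leite \cite{SL11}. It offers two criteria, one using a canonical rule
induced by the set and one using a pair of convex sublattices. The view of
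rules developed there later led to semantic operators for program updates
\cite{SL17}.

Less is known between these extremes. Cabalar, Pearce and Valverde
\cite{CPV07} compute minimal programs by adapting the Quine--McCluskey method.
Lin and Chen \cite{LC07} give syntactic conditions for strong equivalence
between very small disjunctive programs, for instance between two given rules
and a third. Eiter et al.\ \cite{EFTW04,EFPTW13} characterise when a program
can be recast in a given syntactic class, with no limit on the number of rules.
None of these results says what a set must contain in order to require more
than $k$ rules.

The closest work on that question concerns Boolean functions. There, a sample
that excludes all small formulae is called a \emph{certificate of
non-membership} \cite{HPRW96}. Certificates for the size of disjunctive normal
forms are studied in \cite{HR05,HKSS12}, with bounds that depend on the number
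of variables, and certificates of constant size are related to forbidden minors
in \cite{EFHH00,Hel01}. A basic fact of the Boolean setting is that $k$ clauses
have at most $2^k-1$ prime implicates \cite{CM78,SST08}. This fails for rules.
As we will see, two rules over $n$ atoms can entail $n$ different strongest
rules, so a bound independent of the alphabet cannot come from listing them.

Throughout, the alphabet is finite and propositional, and no auxiliary atoms
are allowed. In this setting, we:
\begin{itemize}
\item extend both criteria of \cite{SL11} to $k$ rules and prove them
  equivalent to a condition on samples of at most $2^{100k}$
  SE-interpretations (Theorem \ref{thm:main});
\item show that samples with fewer than $2^{\lfloor k/4\rfloor}$ members do not
  suffice (Theorem \ref{thm:lower});
\item characterise single rules by an exchange property, and show that in this
  case the optimal sample size is four (Theorem \ref{thm:one});
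\item prove that, for fixed $k$, the canonical program that replaces the
  induced rule of \cite{SL11} has $\Theta(n^{k-1})$ rules in the worst case
  (Theorem \ref{thm:prog});
\item deduce that strong equivalence to some program with at most $k$ rules is
  coNP-complete for each fixed $k \geq 1$ (Corollary \ref{cor:conp}).
\end{itemize}
Extending the two earlier criteria is routine. The substance lies in the
condition on samples and in the bounds.

Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} develops the
characterisation, and Sect.\ \ref{sec:disc} discusses its consequences and
limits. The proofs are collected in Appendix \ref{app}.

\section{Preliminaries}
\label{sec:prelim}

Let $\lang$ be a set of $n \geq 1$ atoms, and let $k$ be a positive integer.
A \emph{rule} $r$ is an expression
\[
  H(r)^+;\ {\sim}H(r)^- \leftarrow B(r)^+,\ {\sim}B(r)^-
\]
given by four subsets of $\lang$, where $\sim$ is default negation. The rule is
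\emph{disjunctive} if $H(r)^-=\emptyset$. It is \emph{normal} if, in addition,
$|H(r)^+|\leq 1$, and a \emph{constraint} if both parts of its head are empty.
In particular, constraints are normal. A \emph{program} is a set of rules.

\paragraph{SE-Models.}
An \emph{SE-interpretation} is a pair $\langle I,J\rangle$ with
$I\subseteq J\subseteq\lang$. It is an \emph{SE-model} of $r$ if $J$ satisfies
$r$ classically and $I$ satisfies the reduct $r^J$. Here $r^J$ is
$H(r)^+\leftarrow B(r)^+$ when $H(r)^-\subseteq J$ and $B(r)^-\cap J=\emptyset$,
and a tautology otherwise. The remaining SE-interpretations are the
\emph{countermodels} of $r$. We write $\modse(r)$ for the set of SE-models of
$r$, and $\modse(\cP)$ for the common SE-models of the rules in $\cP$. Programs
are \emph{strongly equivalent} if they have the same SE-models. Slota and Leite
\cite{SL11} single out one \emph{canonical} rule in each strong equivalence
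class of rules. We need no other property of canonical rules.

We identify $\langle I,J\rangle$ with the \emph{point} $x$ of
$\seint=\{0,1,2\}^{\lang}$ that has value $2$ on $I$, value $1$ on
$J\setminus I$ and value $0$ elsewhere. The point $x^*$ is obtained by replacing
every $1$ by $2$, so it corresponds to $\langle J,J\rangle$. We call $x$
\emph{total} if $x=x^*$. By $x[p\mapsto v]$ we denote $x$ with its value at $p$
changed to $v$.

For a set $\cS\subseteq\seint$, the letter $C$ always denotes the complement
$\seint\setminus\cS$. The set $\cS$ is \emph{well-defined} if $x\in\cS$ implies
$x^*\in\cS$, or equivalently, if $x^*\in C$ implies $x\in C$. The set of
SE-models of any program is well-defined.

\begin{definition}[Representability]
Let $\cS,X\subseteq\seint$. A program $\cP$ \emph{agrees with $\cS$ on $X$} if
$\modse(\cP)\cap X=\cS\cap X$. We call $\cS$ \emph{$k$-representable on $X$} if
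some program with at most $k$ rules agrees with it on $X$, and
\emph{$k$-representable} if this holds for $X=\seint$.
\end{definition}

The $1$-representable sets are the rule-representable sets of \cite{SL11}.

\section{Sets of SE-Interpretations and the Size of their Programs}
\label{sec:main}

We begin with a geometric description of rules and use it to study the rules
that a set induces. We then turn to samples, first for one rule and then for
any number of rules.

\subsection{Rules as Boxes}

A \emph{box} is a product $Q=\prod_{p\in\lang}Q(p)$ whose \emph{sides} $Q(p)$
are nonempty intervals of $\{0,1,2\}$. There are six possible sides. The boxes
are exactly the nonempty convex sublattices of $\seint$ under the pointwise
order. The \emph{shadow} and the \emph{closure} of a set $Q$ of points are
\[
  \sh(Q)=\{x \mid x^*\in Q\}, \qquad \cl(Q)=Q\cup\sh(Q).
\]
If a box has a side $\{1\}$, its shadow is empty. Otherwise its shadow is the
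box obtained by turning each side $\{0,1\}$ into $\{0\}$ and each side $\{2\}$
into $\{1,2\}$.

For a rule $r$, let $\bx(r)$ be the set of points whose values are at most $1$
on $H(r)^+$, at least $1$ on $H(r)^-$, equal to $2$ on $B(r)^+$ and equal to $0$
on $B(r)^-$. This set is a box or is empty. The first part of the next lemma
restates the known description of countermodels \cite{CPV07,SL11}.

\begin{lemma}\label{lem:box}
\begin{enumerate}
\item The set of countermodels of a rule $r$ is $\cl(\bx(r))$.
\item Every box is $\bx(r)$ for some rule $r$. The rule can be chosen
  disjunctive if and only if no side is $\{1\}$ or $\{1,2\}$, and normal if
  and only if, in addition, at most one side is $\{0,1\}$.
\item The shadow of a box is the set of countermodels of a constraint.
\end{enumerate}
\end{lemma}
\seeapp

A point may thus be a countermodel merely because the total point above it is
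one. It is useful to set such points aside.

\begin{definition}[Critical Point]
A point $x\in C$ is \emph{critical} for $\cS$ if $x$ is total or $x^*\in\cS$.
\end{definition}

Note that for every $x\in C$, at least one of $x$ and $x^*$ is critical.

\begin{lemma}\label{lem:critical}
Let $\cS$ be well-defined. Then $\modse(\cP)=\cS$ if and only if the sets
$\bx(r)$, $r\in\cP$, are disjoint from $\cS$ and together contain all critical
points.
\end{lemma}
\seeapp

\subsection{Reconstructing Programs}

A set that needs several rules may have many smallest programs. A canonical
object is obtained by collecting all the strongest rules that the set
satisfies, that is, its prime implicates (cf.\ \cite{CPV07}).

\begin{definition}[Induced Program]
The program $\prog(\cS)$ consists of the canonical rules $r$ for which
$\modse(r)$ is minimal among the $1$-representable supersets of $\cS$.
\end{definition}

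If $\cS$ is $1$-representable, the only member of $\prog(\cS)$ is the induced
rule of \cite{SL11}. In general, each further rule can cost a factor linear in
the size of the alphabet.

\begin{theorem}\label{thm:prog}
If $\cS$ is $k$-representable, then
\[
  |\prog(\cS)|\leq 36^k\sum_{j=0}^{k-1}\binom{n}{j}.
\]
For all $k\geq 2$ and $n\geq 2(k-1)$, some $k$-representable set $\cS$ satisfies
$|\prog(\cS)|\geq\lfloor n/(k-1)\rfloor^{k-1}$.
\end{theorem}
\seeapp

In the range of the second statement, the sum is at most $(en/(k-1))^{k-1}$.
The two bounds therefore differ by a factor $2^{O(k)}$ that does not depend on
$n$.

\subsection{Sets Representable by One Rule}

The criteria of \cite{SL11} refer to a rule, or to sublattices, describing the
whole set. They can be replaced by a property of pairs of points.

\begin{definition}[Exchange Property]
A set $\cS$ has the \emph{exchange property} if $x[p\mapsto v]\notin\cS$
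whenever $x$ and $y$ are critical, $p$ is an atom, and $v$ lies between $x(p)$
and $y(p)$, endpoints included.
\end{definition}

An instance of this property involves five points, namely $x$, $x^*$, $y$,
$y^*$ and $x[p\mapsto v]$. One of them can always be spared.

\begin{theorem}\label{thm:one}
For every $\cS\subseteq\seint$, the following are equivalent:
\begin{enumerate}
\item $\cS$ is $1$-representable.
\item $\cS$ is well-defined and has the exchange property.
\item $\cS$ is $1$-representable on every set of at most four points.
\end{enumerate}
The equivalence fails, already over three atoms, if four is replaced by three.
\end{theorem}
\seeapp

\subsection{Sets Representable by $k$ Rules}

With several rules, we no longer know which critical points belong to the same
box. We proceed in two steps. The first supplies a sample for a set that is
already known to be a union of few boxes. No small sample can prevent another
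family of boxes from including a stray point. It can, however, ensure that all
boxes with stray points are dispensable.

\begin{lemma}\label{lem:test}
Let $m,s\geq 1$, let $t=s+3m$, and let $F\subseteq\seint$ be a union of at most
$m$ boxes. There is a set $X$ of at most $2mnt\,3^{m+t}\ln(3n)$ points with the
following property. If $\cG$ is a family of at most $s$ boxes such that
$X\cap\bigcup\cG=X\cap F$, then the members of $\cG$ that are contained in $F$
cover $F$.
\end{lemma}
\seeapp

The sample is assembled from universal sets, a device familiar from the
learning of DNF formulae \cite{BR95}. The main issue is where to place them so
that they meet the excess of every indispensable box.

The second step removes both the assumption that $F$ has few boxes and the
dependence on $n$. It uses substitutions, as do the theory of minors of finite
functions \cite{EFHH00,Pip02} and the reductions to small alphabets in
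\cite{LC07}.

\begin{definition}[Instance]
Let $n\geq 2$, let $p\in\lang$, and let $e$ be $0$, $2$ or an atom other than
$p$. For a point $x$ over $\lang\setminus\{p\}$, let $\sigma(x)$ be its extension
that gives $p$ the value $e$ if $e$ is a number, and the value $x(e)$ if $e$ is
an atom. The set $\cS[p/e]=\sigma^{-1}(\cS)$ is an \emph{instance} of $\cS$.
\end{definition}

The constant $1$ is excluded because substituting it does not commute with
$x\mapsto x^*$. From now on, $\cK$ is the class of all rules, of disjunctive
rules, or of normal rules. Representability \emph{in $\cK$} means that only
rules from $\cK$ may be used.

\begin{lemma}\label{lem:alphabet}
Let $n\geq 2$, and suppose that every instance of $\cS$ is $k$-representable in
$\cK$. Then $C$ is a union of at most $10k$ boxes. If moreover
$n>11k\cdot 6^{6k}$, then $\cS$ is $k$-representable in $\cK$.
\end{lemma}
\seeapp

An induction on the alphabet combines the two lemmas into our main result.

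\begin{theorem}\label{thm:main}
For every finite alphabet, every $k\geq 1$ and every $\cS\subseteq\seint$, the
following are equivalent:
\begin{enumerate}
\item $\cS$ is $k$-representable.
\item $\cS=\modse(\cP)$ for some $\cP\subseteq\prog(\cS)$ with $|\cP|\leq k$.
\item $\cS$ is well-defined, and its critical points are covered by at most $k$
  convex sublattices of $\seint$ that are disjoint from $\cS$.
\item $\cS$ is $k$-representable on every set of at most $2^{100k}$ points.
\end{enumerate}
Conditions 1 and 4 remain equivalent when both are restricted to disjunctive
rules, or both to normal rules.
\end{theorem}
\seeapp

The exponential growth in condition 4 is unavoidable.

\begin{theorem}\label{thm:lower}
For every $k\geq 4$ there are a finite alphabet and a well-defined set $\cS$
that is not $k$-representable, although on each set of fewer than
$2^{\lfloor k/4\rfloor}$ points it agrees with a program of at most $k$
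constraints.
\end{theorem}
\seeapp

Constraints belong to all three classes $\cK$. So for each of them, the least
sample size that works over all finite alphabets is $2^{\Theta(k)}$.

\section{Discussion}
\label{sec:disc}

Theorem \ref{thm:main} depends on every SE-interpretation being classified as a
model or a countermodel. For partial specifications there is no such bound,
even when $k=1$. Let $n\geq 2$, require $\langle\lang,\lang\rangle$ to be a
model, and require each $\langle\{p\},\{p\}\rangle$ to be a countermodel. No
rule meets these $n+1$ requirements, since a box containing all the listed
countermodels is the whole of $\seint$. Yet any $n$ of them can be met: by the
fact $p$ if the requirement on $\{p\}$ is dropped, and by a tautology if the
first one is dropped. A small obstruction therefore cannot in general be found
by pruning a large one.

The theorem also has a computational consequence. Guessing a short program and
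then checking strong equivalence only places the following problem in
$\Sigma_2^p$. Condition 4 makes the guess unnecessary.

\begin{corollary}\label{cor:conp}
For every fixed $k\geq 1$, it is coNP-complete to decide whether a given program
is strongly equivalent to a program with at most $k$ rules.
\end{corollary}
\seeapp

We have not optimised the constants, and the resulting procedure is not meant
to be practical. The base of the exponential in the optimal sample size remains
open, as does the exact value for $k=2$. It would also be interesting to have,
for small $k\geq 2$, a list of closure conditions as short as the exchange
property.

\begin{thebibliography}{99}

\bibitem{LPV01}
V.~Lifschitz, D.~Pearce, and A.~Valverde.
Strongly equivalent logic programs.
\emph{ACM Transactions on Computational Logic}, 2(4):526--541, 2001.

\bibitem{Tur03}
H.~Turner.
Strong equivalence made easy: nested expressions and weight constraints.
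\emph{Theory and Practice of Logic Programming}, 3(4--5):609--622, 2003.

\bibitem{CF07}
P.~Cabalar and P.~Ferraris.
Propositional theories are strongly equivalent to logic programs.
\emph{Theory and Practice of Logic Programming}, 7(6), 2007.

\bibitem{SL11}
M.~Slota and J.~Leite.
Back and forth between rules and SE-models.
In \emph{Proceedings of LPNMR}, 2011. Extended version: arXiv:1102.5385.

\bibitem{SL17}
M.~Slota and J.~Leite.
Exception-based knowledge updates. arXiv:1706.00585, 2017.

\bibitem{CPV07}
P.~Cabalar, D.~Pearce, and A.~Valverde.
Minimal logic programs.
In \emph{Proceedings of ICLP}, LNCS 4670, pages 104--118, 2007.

\bibitem{LC07}
F.~Lin and Y.~Chen.
Discovering classes of strongly equivalent logic programs.
\emph{Journal of Artificial Intelligence Research}, 28, 2007.

\bibitem{EFTW04}
T.~Eiter, M.~Fink, H.~Tompits, and S.~Woltran.
Simplifying logic programs under uniform and strong equivalence.
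In \emph{Proceedings of LPNMR}, 2004.

\bibitem{EFPTW13}
T.~Eiter, M.~Fink, J.~P\"uhrer, H.~Tompits, and S.~Woltran.
Model-based recasting in answer-set programming.
\emph{Journal of Applied Non-Classical Logics}, 23, 2013.

\bibitem{HPRW96}
L.~Hellerstein, K.~Pillaipakkamnatt, V.~Raghavan, and D.~Wilkins.
How many queries are needed to learn?
\emph{Journal of the ACM}, 43(5), 1996.

\bibitem{HR05}
L.~Hellerstein and V.~Raghavan.
Exact learning of DNF formulas using DNF hypotheses.
\emph{Journal of Computer and System Sciences}, 70(4), 2005.

\bibitem{HKSS12}
L.~Hellerstein, D.~Kletenik, L.~Sellie, and R.~Servedio.
Tight bounds on proper equivalence query learning of DNF.
In \emph{Proceedings of COLT}, pages 31.1--31.18, 2012.

\bibitem{EFHH00}
O.~Ekin, S.~Foldes, P.~L. Hammer, and L.~Hellerstein.
Equational characterizations of Boolean function classes.
\emph{Discrete Mathematics}, 211, 2000.

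\bibitem{Hel01}
L.~Hellerstein.
On generalized constraints and certificates.
\emph{Discrete Mathematics}, 226, 2001.

\bibitem{CM78}
A.~K. Chandra and G.~Markowsky.
On the number of prime implicants.
\emph{Discrete Mathematics}, 24(1):7--11, 1978.

\bibitem{SST08}
R.~H. Sloan, B.~Sz\"or\'enyi, and G.~Tur\'an.
On $k$-term DNF with the largest number of prime implicants.
\emph{SIAM Journal on Discrete Mathematics}, 21(4), 2008.

\bibitem{BR95}
A.~Blum and S.~Rudich.
Fast learning of $k$-term DNF formulas with queries.
\emph{Journal of Computer and System Sciences}, 51(3), 1995.

\bibitem{Pip02}
N.~Pippenger.
Galois theory for minors of finite functions.
\emph{Discrete Mathematics}, 254, 2002.

\bibitem{AL86}
R.~Aharoni and N.~Linial.
Minimal non-two-colorable hypergraphs and minimal unsatisfiable formulas.
\emph{Journal of Combinatorial Theory, Series A}, 43, 1986.

\bibitem{Gim65}
J.~F. Gimpel.
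A method of producing a Boolean function having an arbitrarily prescribed prime
implicant table.
\emph{IEEE Transactions on Electronic Computers}, 14, 1965.

\end{thebibliography}

\appendix

\section{Proofs}
\label{app}

We say that a point $x$ \emph{leaves} a box $Q$ at an atom $p$ if
$x(p)\notin Q(p)$. If $x$ lies outside a union of $s$ boxes, we may choose one
such atom for each box. This gives a set of at most $s$ atoms, called a
\emph{witness}, such that every point coinciding with $x$ on it also lies
outside the union.

\proofof{Lemma \ref{lem:box}}
Let $x$ correspond to $\langle I,J\rangle$. By the definitions, $J$ violates $r$
exactly when $x^*\in\bx(r)$, and $I$ violates $r^J$ exactly when $x\in\bx(r)$.
This proves part 1.

For part 2, put an atom with side $\{0\}$, $\{0,1\}$, $\{1,2\}$ or $\{2\}$ into
$B(r)^-$, $H(r)^+$, $H(r)^-$ or $B(r)^+$, respectively. Put an atom with side
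$\{1\}$ into both parts of the head, and omit an atom with side $\{0,1,2\}$.
Conversely, in any rule a side $\{1\}$ or $\{1,2\}$ requires a negative head
atom, and a side $\{0,1\}$ requires a positive head atom.

For part 3, a nonempty shadow is the set of countermodels of the constraint
whose positive body consists of the atoms with side $\{1,2\}$ and whose negative
body consists of the atoms with side $\{0\}$. For an empty shadow, take
$\leftarrow p,{\sim}p$. \qed

\proofof{Lemma \ref{lem:critical}}
Suppose $\modse(\cP)=\cS$. Then each $\bx(r)$ is contained in $C$. If $x$ is
critical, some $\bx(r)$ contains $x$ or $x^*$. In the latter case $x^*\in C$, so
$x$ is total and again $x\in\bx(r)$.

Conversely, if $\bx(r)\subseteq C$, then $\cl(\bx(r))\subseteq C$ because $\cS$
is well-defined. For each $x\in C$, one of $x$ and $x^*$ is critical and hence
lies in some $\bx(r)$. So the closures cover $C$. \qed

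\medskip
For Theorem \ref{thm:prog} we adapt the matching argument behind Tarsi's lemma
on minimal unsatisfiable formulae \cite{AL86}. Let $\cM$ be a family of boxes
that covers a box $Q$, such that no proper subfamily does. A member $T$ of $\cM$
\emph{cuts} an atom $p$ if $Q(p)\not\subseteq T(p)$. An atom is \emph{active} if
some member cuts it.

\begin{lemma}\label{lem:hall}
Let $\cM$ be partitioned into $g$ groups, and let $Y$ be a set of active atoms.
Suppose that whenever a member of a group cuts an atom $p\in Y$, some value in
$Q(p)$ lies outside $T(p)$ for all members $T$ of that group. Then $|Y|<g$.
\end{lemma}
\begin{proof}
For $Y'\subseteq Y$, let $N(Y')$ be the set of groups with a member cutting some
atom of $Y'$. Suppose $|Y|\geq g$, and choose a minimal nonempty $Y'\subseteq Y$
with $|N(Y')|\leq|Y'|$. Every nonempty proper subset $Y''$ of $Y'$ has
$|N(Y'')|>|Y''|$, and $N(Y')\neq\emptyset$. Hence $|N(Y')|=|Y'|$, and by Hall's
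theorem the atoms of $Y'$ can be matched bijectively with the groups in $N(Y')$,
each atom with a group that cuts it.

Fix each $p\in Y'$ at a value in $Q(p)$ that lies outside all sides at $p$ of
its group. The resulting part of $Q$ is covered by the groups outside $N(Y')$.
Their members cut no atom of $Y'$, so they cover all of $Q$. This contradicts
the minimality of $\cM$. \qed
\end{proof}

\proofof{Theorem \ref{thm:prog}}
\emph{Upper bound.} If $C$ is empty, then $\prog(\cS)$ has one rule. Otherwise
each $r\in\prog(\cS)$ has a nonempty box, which extends to a maximal box
$Q\subseteq C$. As $\cl(Q)\subseteq C$, the minimality of $\modse(r)$ gives
$\cl(\bx(r))=\cl(Q)$. Distinct canonical rules have distinct sets of
countermodels, so it suffices to count the maximal boxes in $C$.

Fix a program for $\cS$ with at most $k$ rules. Their nonempty boxes and shadows
form an indexed family of at most $2k$ boxes with union $C$. Given a maximal box
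$Q\subseteq C$, choose a minimal subfamily $\cM$ covering it. Every member of
$\cM$ meets $Q$. By Lemma \ref{lem:hall} with singleton groups, at most $2k-1$
atoms are active. Put $E(p)=\bigcap_{T\in\cM}T(p)$. There are three kinds of
atoms.
\begin{enumerate}
\item[a)] The atom $p$ is not active. Then $Q(p)\subseteq E(p)$. The box
  obtained by enlarging $Q(p)$ to $E(p)$ is still covered by $\cM$, so
  $Q(p)=E(p)$.
\item[b)] $E(p)$ is empty. Then $p$ is active. The side $Q(p)$ meets every
  $T(p)$, so it is one of the three intervals with at least two elements.
\item[c)] The atom $p$ is active and $E(p)$ is nonempty. The intervals $Q(p)$
  and $T(p)$, $T\in\cM$, meet pairwise, so they share a value $c$. Each value
  $v\in Q(p)$ lies in the side of a member that cuts $p$. Otherwise the members
  not cutting $p$ would cover the points of $Q$ with value $v$ at $p$, and
  hence all of $Q$. So $c$ is not an endpoint of $Q(p)$, since an interval
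  containing both endpoints contains $Q(p)$. Thus $Q(p)=\{0,1,2\}$ and $c=1$.
\end{enumerate}
Let $Y$ be the set of atoms of kind c), and group the members of $\cM$ by the
rule they come from. If a group contains both $\bx(r)$ and its shadow, then at
each $p\in Y$ both have a side containing $1$. The side of $\bx(r)$ then
contains $\{1,2\}$, so the two sides are equal. Lemma \ref{lem:hall} therefore
applies and gives $|Y|\leq k-1$.

The box $Q$ is determined by $\cM$, by $Y$, and by its sides at the atoms of
kind b). The number of maximal boxes is thus at most
$4^k\cdot 3^{2k-1}\sum_{j<k}\binom{n}{j}$, which implies the bound.

\emph{Lower bound.} Partition $\lang$ into $k-1$ blocks, each with at least
$\lfloor n/(k-1)\rfloor\geq 2$ atoms. Take the disjunctive fact whose head is
$\lang$ and, for each block, the constraint whose body is that block. The set
$\cS$ of SE-models of these $k$ rules consists of the points that have a value
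$2$ somewhere and a value $0$ in every block.

Let $Y$ contain exactly one atom from each block, and let $Q_Y$ be the box with
sides $\{0,1,2\}$ on $Y$ and $\{1\}$ elsewhere. If a point of $Q_Y$ has a $2$ in
some block, it has no $0$ in that block. So $\cl(Q_Y)=Q_Y\subseteq C$, and some
$r\in\prog(\cS)$ has a box $Q\subseteq C$ with $Q_Y\subseteq\cl(Q)$.

Let $x$ be $0$ on $Y$ and $1$ elsewhere. As $x^*\in\cS$, we have $x\in Q$. For
$p\notin Y$ we have $x[p\mapsto 2]\in\cS$, so $2\notin Q(p)$. Hence $\sh(Q)$ is
disjoint from $Q_Y$, and $Q_Y\subseteq Q$. It follows that
$Y=\{p\mid 2\in Q(p)\}$, so different sets $Y$ yield different rules. \qed

\proofof{Theorem \ref{thm:one}}
Condition 1 clearly implies condition 3.

\emph{From 3 to 2.} Agreement with a rule on each set $\{x,x^*\}$ shows that
$\cS$ is well-defined. As in the proof of Lemma \ref{lem:critical}, if $x$ is
critical and a rule agrees with $\cS$ on $\{x,x^*\}$, then its box contains $x$.

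Let $x,y$ be critical, let $v$ lie between $x(p)$ and $y(p)$, and put
$z=x[p\mapsto v]$. Suppose first that $(x(p),y(p))\neq(2,1)$. Then $v$ also lies
between $x(p)$ and $y^*(p)$. Take a rule that agrees with $\cS$ on
$\{x,x^*,y,z\}$. Its box contains $x$ and one of $y$ and $y^*$, so it contains
$z$.

Suppose next that $(x(p),y(p))=(2,1)$, so that $z^*=x^*$. Take a rule that
agrees with $\cS$ on $\{x,y,y^*,z\}$. Its box contains $y$ and one of $x$ and
$x^*$, so it contains $z$ or $z^*$. In both cases $z$ is a countermodel of the
chosen rule, and therefore $z\notin\cS$.

\emph{From 2 to 1.} We may assume $C\neq\emptyset$. Let $Q$ be the smallest box
containing all critical points. The endpoints of its sides are attained by
critical points, so the exchange property gives
\begin{equation}\label{eq:exchange}
  x[p\mapsto v]\in C
  \quad\text{for all critical $x$, all atoms $p$ and all $v\in Q(p)$.}
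\end{equation}
By Lemma \ref{lem:critical}, it suffices to show that every $z\in Q$ lies in
$C$.
\begin{enumerate}
\item[a)] Suppose $z^*\notin Q$. Then $z(q)=1$ and $2\notin Q(q)$ for some atom
  $q$, so some critical point $x$ has $x(q)=1$. Every $u\in C$ with $u(q)=1$ is
  critical, as otherwise $u^*$ would be a critical point outside $Q$. Change
  $x$ into $z$ one atom at a time. The value at $q$ stays $1$, so by
  \eqref{eq:exchange} each point on the way is in $C$ and is critical. Thus
  $z\in C$.
\item[b)] Suppose $z^*\in Q$. Choose a critical point $x$ with the fewest values
  $1$. If $x(q)=1$ for some $q$, then $u=x[q\mapsto z^*(q)]$ is in $C$ by
  \eqref{eq:exchange}, and one of $u$ and $u^*$ is a critical point with fewer
  values $1$. So $x$ is total. Change $x$ into $z^*$ one atom at a time. Each
  point on the way is total, and by \eqref{eq:exchange} it is in $C$ and hence
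  critical. Thus $z^*\in C$, and $z\in C$ because $\cS$ is well-defined.
\end{enumerate}

\emph{Three points do not suffice.} Write points over three atoms as strings,
and let $C=\{101,102,112\}$. All three points are critical and $111\notin C$, so
the exchange property fails. On the other hand,
\begin{align*}
  \cl(\{1\}\times\{0,1\}\times\{1,2\}) &= C\cup\{111\},\\
  \cl(\{1,2\}\times\{0,1\}\times\{2\}) &= C\cup\{201,202,212\}.
\end{align*}
Let $|X|\leq 3$. If $X$ has at most one point in $\cS$, then one of these two
boxes gives a rule that agrees with $\cS$ on $X$. Otherwise $X\cap C$ is empty
or is a single point $x$. We then use a tautology or the box $\{x\}$,
respectively, noting that $\cl(\{x\})=\{x\}$. \qed

\proofof{Lemma \ref{lem:test}}
We may assume $F\neq\emptyset$ and write $F=T_1\cup\dots\cup T_m$, repeating
boxes if necessary.

\emph{The sample.} For $1\leq a,j\leq m$, let
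\[
  \Delta_{aj}=\{p\in\lang\mid T_a(p)\not\subseteq T_j(p)\}.
\]
For $a\in R\subseteq R'\subseteq\{1,\dots,m\}$ and $q\in\lang$, let
$U(a,R,R',q)$ be the product set whose factor at $p$ is
\[
  \begin{cases}
    \{0,1,2\} & \text{if $p=q$ or $p\in\bigcup_{j\in R'}\Delta_{aj}$,}\\
    \bigcup_{j\in R}T_j(p) & \text{otherwise.}
  \end{cases}
\]
Call these sets, together with $T_1,\dots,T_m$, the \emph{regions}. There are at
most $m3^{m-1}n+m\leq m3^m n$ of them. A \emph{face} of a region $U$ is the set
of points of $U$ that coincide with a given point of $U$ on a given set of at
most $t$ atoms.

Each face contains at least a fraction $3^{-t}$ of its region. It is enough to
meet the faces that fix at least one atom, and a region has at most $(3n)^t$ of
those. Draw $N=\lfloor 3^t t\ln(3n)\rfloor+1$ points of the region uniformly and
independently. The probability that they miss some face is at most
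$(3n)^t\exp(-N3^{-t})<1$. Hence there is a set $X$ that meets every face of every
region and has size at most $m3^m nN\leq 2mnt\,3^{m+t}\ln(3n)$.

Now let $\cG$ be as in the statement. If some $y\in T_a$ were outside
$\bigcup\cG$, a witness for this would define a face of $T_a$ inside
$F\setminus\bigcup\cG$. That is impossible, because $X$ meets the face. So $\cG$
covers $F$. Choose a minimal subfamily $\cG_0$ that covers $F$, and let
$Q\in\cG_0$. It remains to prove that $Q\subseteq F$.

\emph{Choosing a point of $Q$.} By minimality, some point $x$ of some $T_a$ lies
in no other member of $\cG_0$. Let $Z_0$ be a witness for this, with
$|Z_0|\leq s-1$. Then
\begin{equation}\label{eq:private}
  \text{every point of $F$ that coincides with $x$ on $Z_0$ lies in $Q$.}
\end{equation}
Starting with $Z=Z_0$, we modify $x$ and enlarge $Z$ as follows for
$j=1,\dots,m$. Select $\min(2,|\Delta_{aj}\setminus Z|)$ atoms of
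$\Delta_{aj}\setminus Z$. For each selected atom $p$, reset $x(p)$ to a value in
$T_a(p)\setminus T_j(p)$ and add $p$ to $Z$.

Values on atoms already in $Z$ are never changed. So at the end we still have
$x\in T_a$, and \eqref{eq:private} still holds. In particular $x\in Q$. Moreover,
$|Z|\leq s-1+2m$. Put
\[
  R=\{j\mid x\in T_j\},\qquad
  R'=\{j\mid\Delta_{aj}\subseteq Z\},\qquad
  D=\bigcup_{j\in R'}\Delta_{aj}\subseteq Z.
\]
If $j\notin R'$, then two atoms were selected in step $j$. Thus
\begin{equation}\label{eq:twice}
  \text{for each $j\notin R'$, the point $x$ leaves $T_j$ at two or more atoms.}
\end{equation}
In particular, $a\in R\subseteq R'$.

\emph{Locating an excess point.} Suppose that there is a point
$y\in Q\setminus F$. We claim that $y$ can be chosen in $U(a,R,R',q)$ for some
$q$. This is immediate if $y(p)\in\bigcup_{j\in R}T_j(p)$ for all $p\notin D$.
Otherwise, take $q\notin D$ with $y(q)\notin\bigcup_{j\in R}T_j(q)$, and let
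$y'=x[q\mapsto y(q)]$. This point lies in both $Q$ and $U(a,R,R',q)$.

Assume that $y'\in T_j$ for some $j$. By the choice of $q$ we have $j\notin R$,
so $x$ leaves $T_j$ at $q$ and nowhere else. Then $j\in R'$ by \eqref{eq:twice}.
Since $x(q)\in T_a(q)\setminus T_j(q)$, we get $q\in\Delta_{aj}\subseteq D$, a
contradiction. So $y'\notin F$, and replacing $y$ by $y'$ proves the claim.

\emph{Extending it to a face.} Let $U=U(a,R,R',q)$ contain $y\in Q\setminus F$.
Take an atom $p\notin Z\cup\{q\}$ and a value $v$ in the factor of $U$ at $p$.
Then $v\in T_j(p)$ for some $j\in R$, so $x[p\mapsto v]\in T_j\subseteq F$. By
\eqref{eq:private}, $v\in Q(p)$. Consequently, every point of $U$ that coincides
with $y$ on $Z\cup\{q\}$ lies in $Q$.

Let $Z_1$ be a witness for $y\notin F$, with $|Z_1|\leq m$. The set
$Z\cup\{q\}\cup Z_1$ has at most $t$ atoms. Fixing them as in $y$ gives a face of
$U$ inside $Q\setminus F$. This face meets $X$, which contradicts
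$X\cap\bigcup\cG=X\cap F$. Hence $Q\subseteq F$. \qed

\proofof{Lemma \ref{lem:alphabet}}
Rules with an empty box are tautologies and are dropped throughout.

\emph{Few boxes.} Fix distinct atoms $p$ and $q$. Every point $x$ satisfies one
of the conditions
\[
  x(p)=0,\quad x(p)=2,\quad x(q)=0,\quad x(q)=2,\quad x(p)=x(q)=1.
\]
Choose programs with at most $k$ rules for the instances $\cS[p/0]$,
$\cS[p/2]$, $\cS[q/0]$, $\cS[q/2]$ and $\cS[p/q]$. By Lemma \ref{lem:box}, the
complement of each instance is a union of at most $2k$ boxes, namely the boxes
of its rules and their nonempty shadows. In the first four cases, extend these
boxes to $\lang$ by giving the missing atom the side $\{0\}$ or $\{2\}$, as
appropriate. In the fifth case, keep only the boxes whose side at $q$ contains
$1$, and give both $p$ and $q$ the side $\{1\}$. The boxes from each case cover
exactly the points of $C$ that satisfy the corresponding condition. We obtain
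$C=T_1\cup\dots\cup T_m$ with $m\leq 10k$.

\emph{Large alphabets.} For an atom other than $p$ and $q$, its sides in
$T_1,\dots,T_m$ are determined by its sides in the at most $5k$ boxes of the
chosen rules. This leaves at most $6^{5k}$ possibilities. If
$n>11k\cdot 6^{6k}$, then $n-2>10k\cdot 6^{6k}$. So there is a set $\Lambda$ of
more than $10k\cdot 6^k$ atoms such that each $T_j$ has the same side at all
atoms of $\Lambda$.

Choose distinct $a,b\in\Lambda$. For an atom $c$, let $\pi_c$ be the projection
that forgets $c$. Since $T_j(a)=T_j(b)$ for all $j$, the complement of
$\cS[a/b]$ is $\bigcup_j\pi_a(T_j)=\pi_a(C)$. By assumption, it equals
$\cl(Q_1')\cup\dots\cup\cl(Q_l')$, where $l\leq k$ and each $Q_i'$ is the box of
a rule in $\cK$. By the pigeonhole principle, there is a set
$\Lambda'\subseteq\Lambda\setminus\{a\}$ of $10k$ atoms such that each $Q_i'$ has
the same side at all atoms of $\Lambda'$. Extend $Q_i'$ to a box $Q_i$ over
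$\lang$ by giving $a$ this side as well.

Each $Q_i$ is the box of a rule in $\cK$ by Lemma \ref{lem:box}. Indeed, no new
kind of side appears, and in the normal case the copied side is not $\{0,1\}$,
because it already occurred more than once. Let $G=\bigcup_i\cl(Q_i)$. We finish
by showing that $G=C$.

The shadow of $Q_i$ is empty exactly when that of $Q_i'$ is, so
$\pi_a(\cl(Q_i))=\cl(Q_i')$. Hence $\pi_a(G)=\pi_a(C)$. Both $G$ and $C$ are
invariant under permutations of $\Lambda'\cup\{a\}$, so $\pi_c(G)=\pi_c(C)$ for
all $10k+1$ atoms $c$ in this set. Suppose that a point $x$ belongs to one of
$G$ and $C$ but not to the other. Each is a union of at most $10k$ boxes, so the
non-membership has a witness with at most $10k$ atoms. Choose
$c\in\Lambda'\cup\{a\}$ outside this witness. Then $\pi_c(x)$ belongs to exactly
one of $\pi_c(G)$ and $\pi_c(C)$, a contradiction. \qed

\proofof{Theorem \ref{thm:main}}
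Condition 2 implies condition 1. Conversely, each rule $r$ in a program for
$\cS$ can be replaced by a rule $r'\in\prog(\cS)$ with
$\cS\subseteq\modse(r')\subseteq\modse(r)$, and this preserves the SE-models of
the program. Conditions 1 and 3 are equivalent by Lemmas \ref{lem:box} and
\ref{lem:critical}. Condition 1 implies condition 4 in each class $\cK$.

We prove that condition 4 implies condition 1 in $\cK$ by induction on $n$. For
$n=1$, the three points of $\seint$ form an admissible sample. So let $n\geq 2$
and let $\cS$ satisfy condition 4 in $\cK$. The samples $\{x,x^*\}$ show that
$\cS$ is well-defined.

\emph{Instances inherit condition 4.} Let $\sigma$ be the extension map of an
instance $\cS[p/e]$, and let $X'$ be an admissible sample over
$\lang\setminus\{p\}$. Some program with at most $k$ rules in $\cK$ agrees with
$\cS$ on $\sigma(X')$. Let $Q$ be the box of one of its rules. As
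$\sigma(x^*)=\sigma(x)^*$, we have $\sigma^{-1}(\cl(Q))=\cl(\sigma^{-1}(Q))$.
Unless it is empty, $\sigma^{-1}(Q)$ arises from $Q$ by deleting the side at $p$
and, if $e$ is an atom, replacing $Q(e)$ by $Q(e)\cap Q(p)$. This preserves the
conditions in part 2 of Lemma \ref{lem:box}. So the nonempty sets
$\sigma^{-1}(Q)$ define at most $k$ rules in $\cK$ that together agree with
$\cS[p/e]$ on $X'$.

By the induction hypothesis, all instances of $\cS$ are $k$-representable in
$\cK$. By Lemma \ref{lem:alphabet}, the set $C$ is a union of at most $10k$
boxes, and we may assume $n\leq 11k\cdot 6^{6k}$.

\emph{One sample suffices.} Apply Lemma \ref{lem:test} to $F=C$ with $m=10k$,
$s=2k$ and $t=32k$. Since $\ln(3n)\leq\ln(33k)+6k\ln 6\leq 15k$, the resulting
set $X$ satisfies
\[
  |X|\leq 105600\,k^4\,(3^{42}\cdot 6^6)^k\leq 2^{17k}\cdot 2^{83k}=2^{100k}.
\]
Hence some program $\cP$ with at most $k$ rules in $\cK$ agrees with $\cS$ on
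$X$. Let $\cG$ consist of the nonempty boxes and shadows of its rules. By Lemma
\ref{lem:test}, the members of $\cG$ contained in $C$ cover $C$.

We now repair $\cP$ rule by rule. If $\bx(r)\subseteq C$, keep $r$. All its
countermodels then lie in $C$, because $\cS$ is well-defined. If
$\bx(r)\not\subseteq C$ but $\sh(\bx(r))\subseteq C$, replace $r$ by a constraint
whose set of countermodels is this shadow. In the remaining case, delete $r$.
The new program has at most $k$ rules, all in $\cK$. Its countermodels lie in
$C$ and include every member of $\cG$ contained in $C$. Its set of SE-models is
therefore $\cS$. \qed

\proofof{Theorem \ref{thm:lower}}
In this proof we write classical interpretations as $0/1$ vectors, with
$\mathbf{e}_i$ the $i$-th unit vector. A \emph{cube} is the set of models of a
consistent conjunction of literals. The classical countermodels of a rule form a
cube or the empty set. Conversely, for each cube there is a constraint whose
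countermodels are the pairs $\langle I,J\rangle$ with $J$ in that cube.

Let $d=\lfloor k/4\rfloor$. Over the atoms $a_{i,0},a_{i,1},z_i$ for
$1\leq i\leq d$, define the following cubes, where $c\in\{0,1\}$:
\begin{align*}
  W &: \ z=\mathbf{0},\\
  O_{i,c} &: \ a_{i,c}=1 \text{ and } z_j=0 \text{ for all } j\neq i,\\
  N_i &: \ z=\mathbf{0} \text{ and } a_{i,0}=a_{i,1}=0,\\
  M_{i,c} &: \ z=\mathbf{e}_i,\ a_{i,c}=1 \text{ and } a_{i,1-c}=0.
\end{align*}
Let $F=W\cup\bigcup_{i,c}O_{i,c}$. The $3d$ cubes $N_i$ and $M_{i,c}$ lie in
$F$. List them all as $D_1,\dots,D_{k-d}$, with repetitions if necessary.

For $\alpha\in\{0,1\}^d$, let $w_\alpha\in W$ be the point with
$a_{i,\alpha_i}=0$ and $a_{i,1-\alpha_i}=1$ for all $i$. Then
\begin{equation}\label{eq:almost}
  \bigcup_{i=1}^{d}O_{i,\alpha_i}\ \cup\ \bigcup_{l=1}^{k-d}D_l
  \ =\ F\setminus\{w_\alpha\}.
\end{equation}
Indeed, $w_\alpha$ is the only point of $W$ outside all $O_{i,\alpha_i}$ and all
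$N_i$, and it lies in no $M_{i,c}$. Every point of $F$ outside $W$ has
$z=\mathbf{e}_i$ for some $i$, and lies in $O_{i,\alpha_i}$ or in
$M_{i,1-\alpha_i}$.

We force each $D_l$ to cost a cube of its own, in the manner of Gimpel
\cite{Gim65}. Add atoms $u_1,\dots,u_{k-d}$, whose values form the second
component below, and put
\[
  \widehat D_l=D_l\times\{\mathbf{0},\mathbf{e}_l\},\qquad
  \widehat F=(F\times\{\mathbf{0}\})\cup\bigcup_l\widehat D_l,\qquad
  \cS=\{\langle I,J\rangle\in\seint\mid J\notin\widehat F\}.
\]
The set $\cS$ is well-defined. By \eqref{eq:almost}, the $k$ cubes
$O_{i,\alpha_i}\times\{\mathbf{0}\}$ and $\widehat D_l$ define a program of
constraints that disagrees with $\cS$ only on pairs with
$J=(w_\alpha,\mathbf{0})$. These $2^d$ sets of disagreement are pairwise
disjoint, so a sample with fewer than $2^d$ points misses one of them.

If $\cS$ were $k$-representable, then $\widehat F$ would be a union of at most
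$k$ cubes. No point of $\widehat F$ makes two atoms $u_l$ true. Hence a cube
inside $\widehat F$ that meets $D_l\times\{\mathbf{e}_l\}$ is contained in
$\widehat D_l$. This accounts for $k-d$ distinct cubes of the union.

Let $b_i\in F$ be the point with $z=\mathbf{e}_i$ and all atoms $a_{j,c}$ true.
No $D_l$ contains any $b_i$ or any $w_\alpha$. So the remaining cubes, at most
$d$ in number, cover all points $(b_i,\mathbf{0})$ and $(w_\alpha,\mathbf{0})$.
None of them contains two of the points $(b_i,\mathbf{0})$, since it would then
contain a point with two atoms $z_i$ true. Thus exactly one remaining cube
belongs to each $b_i$, and there are no others. The cube of $b_i$ requires
$a_{i,\alpha_i}=1$ for some $\alpha_i\in\{0,1\}$, because setting both $a_{i,0}$
and $a_{i,1}$ to $0$ takes $b_i$ out of $F$. For the vector $\alpha$ so
obtained, $(w_\alpha,\mathbf{0})$ is not covered, a contradiction. \qed

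\proofof{Corollary \ref{cor:conp}}
Let $\cS$ be the set of SE-models of the input. By Theorem \ref{thm:main}, the
answer is negative exactly when $\cS$ fails to be $k$-representable on some set
$X$ of at most $2^{100k}$ points. We show that this can be verified in
polynomial time once $X$ is given.

First compute $X\cap C$. Suppose that at most $k$ rules together agree with
$\cS$ on $X$. For each $x\in X\cap C$, assign one of $x$ and $x^*$ to a rule
whose box contains it. Shrink each box to the smallest box containing its
assigned points, and drop the rules with no assigned point. Agreement on $X$ is
preserved. So it suffices to test the programs arising from the at most
$(2k)^{|X|}$ possible assignments, and this number is bounded by a constant.
The problem is therefore in coNP.

For hardness, let $\varphi$ be a formula in conjunctive normal form. Write its
clauses as constraints, and add the constraints $\leftarrow u_i$ for $k+1$ new
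atoms $u_1,\dots,u_{k+1}$. If $\varphi$ is unsatisfiable, this program is
strongly equivalent to the rule with empty head and body. If $\varphi$ has a
model $J$ over its own atoms, then $J$ is a classical model of the program and
each $J\cup\{u_i\}$ is a classical countermodel. A cube containing two of these
countermodels contains $J$, so at least $k+1$ rules are needed. \qed

\end{document}
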